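\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KK}{\mathbb K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}

\title{On exact recurrence criteria for a warm reserve system with regime-dependent tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two repairable elements are considered. The intensity of each depends on the states of both and on its own elapsed time $x$, and equals $\mathrm{const}/x$ up to an error of higher polynomial order. For all positive values of the eight constants, we give necessary and sufficient conditions for recurrence and for the existence of a stationary distribution, and we find the exact tail exponent $p_*$ of the hitting times of compacts. If $p_*>1$, the total variation distance to stationarity is $t^{1-p_*+o(1)}$. Recurrence is decided by sums of digamma functions along the best replies of a $2\times2$ game.
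\end{abstract}

\section{Introduction}
Each of two elements alternates between work and repair. We call the pair $(i,j)$ of their states the \emph{regime}, and the times $x,y$ already spent in these states their \emph{ages}. Veretennikov \cite{V} studied this system for bounded intensities which are at least $\gamma/(1+x)$ and $\gamma/(1+y)$. He obtained a stationary distribution for $\gamma>2$, and hitting time moments of order $k+1$ for $\gamma>2(1+2k)$. That lower bound is the same in all regimes, whereas the point of a warm reserve is that an element behaves differently once its partner has failed. We therefore ask what happens when \emph{the constant $\gamma$ depends on the regime}, so that the intensities are about $a_{ij}/x$ and $b_{ij}/y$.

We answer this for all positive $a_{ij},b_{ij}$, critical cases included. Our assumption (\ref{A}) is narrower than that of \cite{V} in two respects: it prescribes the asymptotics of the intensities, and it excludes dependence on the partner's age. The answer involves the game in which each element chooses its state so as to minimise its own index, $a_{ij}$ or $b_{ij}$. In the absence of ties, the system is transient exactly when there is a cycle of best replies along which the replying element always has an index $\beta<1$ and
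\[
\sum\psi(1-\beta)>\sum\psi(\theta).
\]
Here $\theta$ is the index of the other element after the reply, and $\psi=\Gamma'/\Gamma$. The exponent of polynomial recurrence is read off a $4\times4$ matrix of Gamma functions. It turns out that raising an intensity can make a recurrent system transient. Also, a stationary distribution can exist although in every regime one of the two indices is arbitrarily small.

For this model, Zverkina proved exponential convergence when the intensities are bounded away from zero and infinity \cite{Z1}. She also gave polynomial upper bounds when they dominate the intensity of a law with a finite second moment \cite{Z2}. These conditions, like those of \cite{V}, are only sufficient. Glynn and Haas \cite{GH} showed that a finite-state system with two clocks of infinite mean can be transient. Exact answers are known for the intersection of two \emph{independent} discrete renewal processes, see Alexander and Berger \cite{AB}. For indices $a,b<1$ the threshold there is $a+b=1$, and the exponent above it is $a+b-1$.

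The work closest in method is that of Menshikov, Petritis and Wade \cite{MPW}, who found a cotangent criterion for heavy-tailed walks on several half-lines. We borrow from them the use of power Lyapunov functions with one weight for each half-line. In their model the routing between half-lines is prescribed, while here it is produced by the interaction. Averaging out a fast component by a correction of the Lyapunov function is a standard device, cf.\ \cite{FMM}.

\section{Setting}
The process $Z_t$ takes values $Z=(i,x;j,y)$ in ${\cal S}=(\{0,1\}\times\mathbb R_+)^2$, where $0$ means work and $1$ means repair. Both ages grow at unit speed. The process jumps to $(1-i,0;j,y)$ with intensity $\lambda_{ij}(x)$ and to $(i,x;1-j,0)$ with intensity $\mu_{ij}(y)$. Put
\[
|Z|=x+y,\qquad \KK(K)=\{Z:|Z|\le K\},\qquad \tau_K=\inf(t\ge0:Z_t\in\KK(K)).
\]

\subsection*{Assumptions and notations}
{\it Throughout, the functions $\lambda_{ij},\mu_{ij}$ are Borel, bounded, and bounded away from zero on bounded intervals, and for some positive $a_{ij},b_{ij},\delta$,}
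\begin{equation}\label{A}
\lambda_{ij}(t)=\frac{a_{ij}}t+O(t^{-1-\delta}),\qquad
\mu_{ij}(t)=\frac{b_{ij}}t+O(t^{-1-\delta}),\qquad t\to\infty .
\end{equation}
The main example is the \emph{Pareto case} $\lambda_{ij}(t)=a_{ij}/(1+t)$, $\mu_{ij}(t)=b_{ij}/(1+t)$. Let $\Lambda$ be an upper bound for the total intensity. From line to line, a constant $C$ may increase and $\delta>0$ may decrease.

A \emph{label} is an element together with its state, that is, $(1,i)$ or $(2,j)$. We write $v^c$ for the other label of the same element, and $v\sim w$ if $v$ and $w$ belong to different elements. For $v=(1,i)$ and $w=(2,j)$ set
\[
h_{vw}=\lambda_{ij},\quad \alpha_{vw}=a_{ij},\qquad h_{wv}=\mu_{ij},\quad \alpha_{wv}=b_{ij}.
\]
By (\ref{A}), for all $v\sim w$ there is $\kappa_{vw}>0$ such that
\begin{equation}\label{F}
F_{vw}(t):=\exp\Big(-\int_0^th_{vw}(s)\,ds\Big)=\kappa_{vw}(1+t)^{-\alpha_{vw}}\big(1+O((1+t)^{-\delta})\big).
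\end{equation}
Define
\[
s_{vw}=\alpha_{vw}+\alpha_{wv},\qquad \sigma=\min_{i,j}(a_{ij}+b_{ij}),\qquad \beta_v=\min_{w\sim v}\alpha_{wv},
\]
\[
\omega_{vw}=\begin{cases}\kappa_{wv}\,1(\alpha_{wv}=\beta_v),&\beta_v\le1,\\ \int_0^\infty F_{wv}(t)\,dt,&\beta_v>1.\end{cases}
\]
Call $v$ \emph{heavy} if $\beta_v<1$, and \emph{light} otherwise. For heavy $v$ and $w\sim v$ let
\[
N_{vw}(p)=\omega_{vw}\frac{\Gamma(s_{vw}-p)\,\Gamma(1-\beta_v+p)}{\Gamma(\alpha_{vw})},\qquad
D_{vw}(p)=\omega_{vw}\frac{\Gamma(s_{vw}-p)\,\Gamma(1-\beta_v)}{\Gamma(\alpha_{vw}-p)},
\]
with $1/\Gamma(0)=0$. For light $v$ let $N_{vw}(p)=0$ and $D_{vw}(p)=\omega_{vw}(\alpha_{vw}-p)$. The $4\times4$ matrix $Q(p)$ is given by
\[
(Q(p)c)_v=\sum_{w\sim v}\big(N_{vw}(p)c_w-D_{vw}(p)c_v\big).
\]
A matrix is \emph{stable} if all its eigenvalues have negative real parts. Put
\[
p_*=\sup\{p\in(0,\sigma):\ Q(p)\mbox{ is stable}\},\qquad \sup\emptyset=0 .
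\]

Draw an arrow $v\to w$ if $v$ is heavy and $\alpha_{wv}=\beta_v$. These are the best replies of the Introduction. A \emph{class} is a strongly connected component $\cC$ of this graph, and $Q_\cC$ is the corresponding diagonal block of $Q$. A \emph{trap} is a class of heavy labels which no arrow leaves. For a trap, $Q_\cC(0)$ generates an irreducible Markov chain. With $\rho$ its stationary distribution, let
\[
\Delta(\cC)=\sum_{v\in\cC}\sum_{w\sim v}\rho_vN_{vw}(0)\big(\psi(1-\beta_v)-\psi(\alpha_{vw})\big).
\]
The trap is called \emph{escaping} if $\Delta(\cC)>0$.

One more matrix is needed, only when some $\beta_v$ equals $1$. Let $\sigma>1$. Call $v$ \emph{borderline} if $\beta_v=1$ and $\sum_wD_{vw}(1)=0$. For such $v$ put
\[
e_{vw}=\lim_{R\to\infty}\Big(\int_0^RF_{wv}(t)\,dt-\omega_{vw}\log R\Big)-\omega_{vw}\big(\psi(\alpha_{vw})-\psi(1)\big).
\]
For $q=0,1$, the matrix $\hat Q_q$ is $Q(1)$ with each borderline row replaced by
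\[
(\hat Q_qc)_v=\sum_{w\sim v}\Big(\omega_{vw}c_w+\big(q\,\omega_{vw}+(1-\alpha_{vw})e_{vw}\big)c_v\Big).
\]

\subsection*{The jump chain and its generator}
We shall use four elementary facts.

\smallskip\noindent
(F1) If both ages are at most $m$, then by (\ref{F}) the probability of no jump during time $t$ lies between $e^{-\Lambda t}$ and $C(1+t/(1+m))^{-\sigma}$.

\smallskip\noindent
(F2) Fix $v\sim w$ and $r_0>K$. With probability bounded below on bounded sets of initial states, the process reaches a state with labels $v,w$, in which $v$ has age at least $r_0$ and $w$ has age $0$. If $|Z_0|>K$, it does so before $\tau_K$. Indeed, prescribe at most one jump of the element of $v$ and then one or two jumps of the other element, each after a waiting time in $[r_0,r_0+1]$.

\smallskip\noindent
(F3) Uniformly on bounded sets of initial states, the law of $Z_1$ dominates a positive multiple of Lebesgue measure on $\{i=j=0,\ x,y<1/2\}$. Indeed, let each working element jump once in $(0,1/2)$, and then let both elements jump once in $(1/2,1)$. The joint density of these jump times is bounded below.

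\smallskip\noindent
(F4) Let $\cA$ be a shift-invariant event, or the event of ever hitting a given set. If $\inf_Z\PP_Z(\cA)>0$, then $\PP_Z(\cA)=1$ for all $Z$, by L\'evy's zero--one law.

\smallskip
Let $T_1<T_2<\dots$ be the jump times and $T_0=0$. We record $Z_{T_n}$ as $\xi_n=(v_n,w_n,r_n)$. Here $w_n$ is the new label of the element which has just jumped, while $v_n$ and $r_n$ are the label and the age of the other, \emph{older} element. We always write $R=1+r$, and asymptotic statements refer to $R\to\infty$. From $\xi=(v,w,r)$, the duration $T$ of the next step satisfies, uniformly in $t$,
\begin{equation}\label{S}
S(t):=\PP_\xi(T>t)=F_{wv}(t)\frac{F_{vw}(r+t)}{F_{vw}(r)}=F_{wv}(t)\Big(1+\frac tR\Big)^{-\alpha_{vw}}(1+O(R^{-\delta})).
\end{equation}
The chain moves to $(v,w^c,r+t)$ with density $S(t)h_{wv}(t)$, and to $(w,v^c,t)$ with density $S(t)h_{vw}(r+t)$. We call the second move a \emph{switch}. Switches occur infinitely often, because the intensities dominate a non-integrable function $\gamma/(1+t)$.

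Let $Lf(\xi)=\EE_\xi f(\xi_1)-f(\xi)$. Suppose $f$ is smooth in $r$ and $|f|+R|\partial_rf|\le CR^p$ for some $p<\sigma$. Integration by parts gives
\begin{align}
Lf(v,w,r)={}&f(v,w^c,r)-f(v,w,r)+\int_0^\infty S(t)\,\partial_rf(v,w^c,r+t)\,dt\nonumber\\
&+\int_0^\infty S(t)h_{vw}(r+t)\big(f(w,v^c,t)-f(v,w^c,r+t)\big)\,dt.\label{L}
\end{align}
Since $h_{vw}(r+t)=\alpha_{vw}(R+t)^{-1}(1+O(R^{-\delta}))$, we need the integrals
\[
I(p)=\int_0^\infty S(t)(R+t)^{p-1}dt,\qquad J(p)=\int_0^\infty S(t)\frac{(1+t)^p}{R+t}\,dt .
\]
Note that $\EE_\xi T=I(1)$, and that a switch has probability $O(I(0))$.

Let $\phi_v$ denote $R^{-\beta_v}$, $R^{-1}\log R$ or $R^{-1}$, according as $\beta_v<1$, $\beta_v=1$ or $\beta_v>1$. The symbol $\err_v$ stands for $O(R^{-\delta})$ if $\beta_v\ne1$, and for $O(1/\log R)$ if $\beta_v=1$. Call $p$ \emph{admissible} for $v$ if $\min(\beta_v-1,0)<p<\sigma$.

\begin{lemma}\label{l1}
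If $p$ is admissible for $v$, then $I(p)+J(p)=O(\phi_vR^p)$ and
\[
(\alpha_{vw}-p)I(p)=\phi_vR^p\big(D_{vw}(p)+\err_v\big),\qquad \alpha_{vw}J(p)=\phi_vR^p\big(N_{vw}(p)+\err_v\big).
\]
If $v$ is borderline, then moreover
\begin{equation}\label{bord}
I(1)=\omega_{vw}\log R+e_{vw}+O(R^{-\delta}),\qquad \alpha_{vw}J(1)=\omega_{vw}+O(R^{-\delta}).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $G$ be locally bounded with $G(t)=\kappa t^{-b}(1+O(t^{-\delta}))$ at infinity, and let $b+d>1$. With $\mathrm B$ the Beta function,
\begin{equation}\label{G}
\int_0^\infty \frac{G(t)\,dt}{(1+t/R)^{d}}=
\begin{cases}
R^{1-b}\big(\kappa\,\mathrm B(1-b,b+d-1)+O(R^{-\delta})\big),&b<1,\\
\int_0^RG-\kappa(\psi(d)-\psi(1))+O(R^{-\delta}),&b=1,\\
\int_0^\infty G+O(R^{-\delta}),&b>1.
\end{cases}
\end{equation}
For $b<1$, replace $G$ by $\kappa t^{-b}$ at a cost $O(1+R^{1-b-\delta})$ and put $t=Ru$. For $b\ge1$, subtract $\int_0^RG$. The remaining kernel $(1+u)^{-d}-1(u<1)$ is $O(u)$ at zero, which gives $O(R^{-\delta})$ if $b>1$. If $b=1$, replacing $G$ by $\kappa/t$ now costs $O(R^{-\delta})$, and the integral of the kernel against $du/u$ is $\lim_{s\downarrow0}(\mathrm B(s,d-s)-1/s)=\psi(1)-\psi(d)$.

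Now put $a=\alpha_{vw}$ and $b=\alpha_{wv}$. By (\ref{S}), formula (\ref{G}) applies to $R^{1-p}I(p)$ with $G=F_{wv}$, $d=1+a-p$. It applies to $RJ(p)$ with $G=(1+t)^pF_{wv}$, $d=1+a$. Up to factors $1+O(R^{-\delta})$ we get
\begin{align*}
I(p)&=\kappa_{wv}\mathrm B(1-b,a+b-p)R^{p-b}&&\mbox{if } b<1,\\
J(p)&=\kappa_{wv}\mathrm B(1-b+p,a+b-p)R^{p-b}&&\mbox{if } b<1+p.
\end{align*}
In the other cases $I(p)$ is given by the last two lines of (\ref{G}), and $J(p)=O(R^{-1}\log R)$, which is $O(\phi_vR^{p-\delta})$ by admissibility. Comparison with the definitions of $\omega,N,D,e$ gives all the claims. \hfill$\square$

\begin{lemma}\label{l2}
Let $|g|+R|\partial_rg|\le CR^{p-\delta}$ at all states, and let $p$ be admissible for $v$. Then
$Lg(v,w,r)=g(v,w^c,r)-g(v,w,r)+O(\phi_vR^{p-\delta})$.
\end{lemma}

\noindent{\bf Proof.} Decrease $\delta$ so that $p-\delta$ is admissible. The integrals in (\ref{L}) are $O(I(p-\delta)+J(p-\delta))$. \hfill$\square$

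\medskip
Thus, if such a $g$ is the main term of $Lf$, then the main term of $L(f+g/2)$ is $\frac12\sum_{w\sim v}g(v,w,r)$. We call the passage from $f$ to $f+g/2$ \emph{averaging}. We may average at some labels only, taking $g=0$ at the others, and we may cut $g$ off smoothly on any bounded range of $r$.

\section{Recurrence of the process}
The Lyapunov functions will be averaged versions of $c_vR^p$, of $\log R+\eta_v$ and of $c_vR\log R$. They lead to the following classification.

\begin{theorem}\label{T1}
Assume (\ref{A}).

1. (Recurrence) If there is no escaping trap, then $\PP_Z(\tau_K<\infty)=1$ for all $Z$ and $K>0$. If there is one, then from every initial state, almost surely, $|Z_t|\to\infty$ and the label of the older element eventually stays in one escaping trap.

\medskip
2. (Hitting times) Let $K>0$. If $0<p<p_*$, then
\begin{equation}\label{up}
\EE_Z\tau_K^p\le C(p,K)(1+|Z|)^p\qquad\mbox{for all }Z.
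\end{equation}
If $p>p_*$ and $|Z|>K$, then
\begin{equation}\label{low}
\liminf_{t\to\infty}t^p\,\PP_Z(\tau_K>t)>0 .
\end{equation}
Hence $\PP_Z(\tau_K>t)=t^{-p_*+o(1)}$ for $|Z|>K$. If $p_*>0$ and no $\beta_v$ equals $1$, then (\ref{low}) also holds for $p=p_*$.

\medskip
3. (Stationarity) A stationary distribution exists if and only if $\sigma>1$ and $\hat Q_1$ is stable, and it is then unique. It exists if $p_*>1$ and does not exist if $p_*<1$. If no $\beta_v$ equals $1$, the criterion is simply $p_*>1$.
\end{theorem}

Without ties the matrices can be dispensed with. Put $\theta_v=\sum_w\omega_{vw}\alpha_{vw}/\sum_w\omega_{vw}$. If $v\to w$ is the only arrow from $v$, then $\theta_v=\alpha_{vw}$.

\begin{corollary}\label{c1}
Suppose that at most one arrow leaves each label. The process is transient if and only if some cycle $\cC$ of arrows satisfies
\[
\sum_{v\in\cC}\psi(1-\beta_v)>\sum_{v\in\cC}\psi(\theta_v).
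\]
Otherwise $p_*=\min(\sigma,\min_v\theta_v,\min_\cC p_\cC)$, where $\cC$ runs over the cycles and $p_\cC$ is the largest root in $[0,\min_{v\in\cC}\theta_v)$ of
\begin{equation}\label{cyc}
\prod_{v\in\cC}\frac{\Gamma(\theta_v-p)\,\Gamma(1-\beta_v+p)}{\Gamma(\theta_v)\,\Gamma(1-\beta_v)}=1 .
\end{equation}
\end{corollary}

The system as a whole fails when it enters the regime $(1,1)$. In the next statement ties are allowed.

\begin{corollary}\label{c2}
Let the initial regime differ from $(1,1)$. The system works forever with positive probability if and only if
\[
a_{00}+b_{00}<1,\qquad a_{00}<a_{10},\qquad b_{00}<b_{01}.
\]
\end{corollary}

\begin{remark}\rm
Here are four examples in the Pareto case.

(a) Let $a_{00}=a_{11}=b_{01}=b_{10}=A$, and let the other indices equal $B<\min(1,A)$. The arrows form a cycle of length four. The process is transient for $A+B<1$, and otherwise $p_*=A+B-1$. A stationary distribution exists exactly when $A+B>2$, however small $B$ is.

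(b) Let $a_{01}=a_{10}=b_{00}=b_{11}=1/4$, $a_{11}=b_{01}=b_{10}=1/2$ and $a_{00}=A>1/4$. The process is transient exactly when $\psi(A)<\psi(1)+2\pi-6\log2$. The threshold is $A\approx5.19$.

(c) Let $a_{00}=b_{00}=1/3$, $a_{10}=A$, and let the other indices equal $2$. For $A<1/3$ there is no cycle, and the process is recurrent with $p_*=1/3$. For $A>1/3$ it is transient.

(d) Let $a_{00}=b_{00}=1$, $a_{01}=b_{10}=A>1$, and let the other indices equal $2$. Then $p_*=1$ for every $A$. The labels $(1,0),(2,0)$ are borderline, and their block of $\hat Q_1$ has diagonal entries $2-A$ and off-diagonal entries $1$. A stationary distribution exists exactly when $A>3$. So $p_*$ alone does not decide part 3.
\end{remark}

We first construct the Lyapunov functions and describe the spectrum of $Q$.

\begin{lemma}\label{l3}
Let $c\ge0$ be a vector with support $W$.

(a) If $p$ is admissible for all $v\in W$, there is a function $V_{p,c}$ with $\frac12c_vR^p\le V_{p,c}\le2c_vR^p$ everywhere and
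\[
LV_{p,c}=\tfrac12\phi_vR^p\big((Q(p)c)_v+\err_v\big),\qquad v\in W.
\]

(b) For every real vector $\eta$ there is a function $U$ such that $U-\log R$ is bounded, $LU\le0$ for light $v$ and large $r$, and
\[
LU=\tfrac12\phi_v\big((Q'(0)\one+Q(0)\eta)_v+O(R^{-\delta})\big)\qquad\mbox{for heavy }v.
\]

(c) Let $\sigma>1$ and $q\in\{0,1\}$. Put $\hat\phi_v=1$ for borderline $v$, and $\hat\phi_v=R\phi_v$ otherwise. There is a function $\hat V_{q,c}=c_vR(\log R)^q+O(R^{1-\delta})$, equal to zero for $v\notin W$, with
\[
L\hat V_{q,c}=\tfrac12\hat\phi_v(\log R)^q\big((\hat Q_qc)_v+O(1/\log R)\big),\qquad v\in W.
\]
\end{lemma}

\noindent{\bf Proof.} Write $a=\alpha_{vw}$ and $b=\alpha_{wv}$.

(a) By (\ref{L}),
\begin{equation}\label{pow}
L(c_vR^p)=c_waJ(p)-c_v(a-p)I(p)+O\big(R^{-\delta}(I(p)+J(p))\big).
\end{equation}
Apply Lemma \ref{l1} and average at the labels of $W$. The correction is $o(R^p)$, so a sufficiently distant cut-off gives the two-sided bound.

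(b) By (\ref{L}),
\begin{equation}\label{log}
L\log R=I(0)+\int_0^\infty S(t)h_{vw}(r+t)\log\frac{1+t}{R+t}\,dt,
\end{equation}
and the logarithm under the integral lies in $[-\log R,0]$. Let $v$ be heavy. If $\omega_{vw}=0$, then (\ref{log}) is $O(I(0)\log R)=O(\phi_vR^{-\delta})$ by Lemma \ref{l1}. If $\omega_{vw}>0$, then $b<1$. The substitution $t=Ru$, with the errors estimated as in (\ref{G}) up to a factor $\log R$, turns (\ref{log}) into
\[
R^{-b}\Big(\omega_{vw}\int_0^\infty \frac{1+a\log(u/(1+u))}{u^{b}(1+u)^{a+1}}\,du+O(R^{-\delta})\Big).
\]
The constant here is $N_{vw}'(0)-D_{vw}'(0)$, because
\begin{equation}\label{ND}
N_{vw}(p)=\omega_{vw}\int_0^\infty\frac{a\,u^p\,du}{u^b(1+u)^{a+1}},\qquad
D_{vw}(p)=\omega_{vw}\int_0^\infty\frac{(a-p)(1+u)^p\,du}{u^b(1+u)^{a+1}}.
\end{equation}
The function $\eta_v$ is covered by (\ref{pow}) with $p=0$. Let $U$ be $\log R+\eta_v$ averaged at the heavy labels.

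If $v$ is light, then $b\ge1$, and so $I(0)\le CR^{-1}\int_0^{\sqrt R}F_{wv}$. For $t\le\sqrt R$ and large $R$, the logarithm in (\ref{log}) is at most $-\frac13\log R$. Hence $L\log R\le I(0)(1-C^{-1}\log R)$. The bounded function $U-\log R$ is constant at the label $v$, so it changes only at a switch and contributes $O(I(0))$.

(c) For $q=0$ use (\ref{pow}) and Lemma \ref{l1}. At a borderline label, (\ref{bord}) gives
\[
L(c_vR)=c_w\omega_{vw}+c_v(1-a)(\omega_{vw}\log R+e_{vw})+O(R^{-\delta}),
\]
and the terms with $\log R$ cancel on averaging. For $q=1$, formula (\ref{L}) shows that $L(c_vR\log R)-(\log R)L(c_vR)-c_vI(1)$ equals
\[
\int_0^\infty S(t)\Big(c_v\big(1-(R+t)h\big)\log\Big(1+\frac tR\Big)+c_w(1+t)h\log\frac{1+t}R\Big)dt,\qquad h=h_{vw}(r+t).
\]
Fix $0<\epsilon<\min(1,\sigma-1)$. The large bracket is $O(((1+t)/R)^\epsilon)$, so by (\ref{G}) the integral is $O(1+R^{1-\beta_v})=O(\hat\phi_v)$. The term $c_vI(1)$ is also $O(\hat\phi_v)$ unless $v$ is borderline. In that case it equals $c_v\omega_{vw}\log R+O(1)$, which accounts for $\hat Q_1-\hat Q_0$. It remains to average at the labels of $W$. \hfill$\square$

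\medskip
The off-diagonal entries of $Q_\cC(p)$ are nonnegative. By the Perron--Frobenius theorem, its eigenvalue $\chi_\cC(p)$ of largest real part is real and simple and has a positive eigenvector. We extend this \emph{Perron vector} by zero outside $\cC$. The matrix $Q(p)$ is stable exactly when $\chi(p):=\max_\cC\chi_\cC(p)<0$.

\begin{lemma}\label{l4}
For a trap, $\chi_\cC$ is strictly convex on $(\max_{v\in\cC}\beta_v-1,\sigma)$, with $\chi_\cC(0)=0$ and $\chi_\cC'(0)=\rho Q_\cC'(0)\one=\Delta(\cC)$. For any class, if $0<p<\sigma$ and $\chi_\cC(p)\le0$, then $\chi_\cC<0$ on $(0,p)$. Consequently, $\chi<0$ on $(0,p_*)$ and $\chi>0$ on $(p_*,\sigma)$.
\end{lemma}

\noindent{\bf Proof.} A light label is a class by itself, and its $\chi_\cC$ is linear. For an arrow $v\to w$, the function $N_{vw}$ is log-convex by (\ref{ND}). Integration by parts gives
\[
D_{vw}(p)=\omega_{vw}\beta_v\int_0^\infty u^{-1-\beta_v}\big(1-(1+u)^{p-\alpha_{vw}}\big)du,
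\]
which is strictly concave. We now argue as in Kingman \cite{K}. For a class of heavy labels, let $c',c''$ be Perron vectors at $p'\ne p''$, and put $c_v=\sqrt{c_v'c_v''}$. The inequality between the geometric and arithmetic means gives
\[
\Big(Q_\cC\Big(\frac{p'+p''}2\Big)c\Big)_v<\frac{\chi_\cC(p')+\chi_\cC(p'')}2\,c_v,\qquad v\in\cC .
\]
Hence $\chi_\cC$ is strictly convex.

The row sums of $Q_\cC(0)$ are nonpositive, and they all vanish exactly when $\cC$ is a trap. So $\chi_\cC(0)=0$ for traps, and $\chi_\cC(0)<0$ for the other classes. For a trap, the derivative of the simple eigenvalue is $\rho Q_\cC'(0)\one$, and
$N_{vw}'(0)-D_{vw}'(0)=N_{vw}(0)(\psi(1-\beta_v)-\psi(\alpha_{vw}))$.
The remaining claims follow from convexity. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{T1}.}

\noindent{\bf 1.} We claim that \emph{if a set $W$ of labels contains no escaping trap, then for large $K$ the chain almost surely leaves $\{v\in W,\ r>K\}$.}

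On each trap $\cC\subset W$ choose $\eta$ solving the Poisson equation
\[
Q_\cC(0)\eta+Q_\cC'(0)\one=\Delta(\cC)\one .
\]
This is possible because $\rho Q_\cC'(0)\one=\Delta(\cC)$. Let $H$ be the set of the other heavy labels of $W$, and put $\eta=0$ outside $H$ and these traps. Since $H$ contains no trap, from each of its labels a path of arrows leads out of $H$. Therefore the block of $Q(0)$ on $H$ is invertible, and we can choose $\eta$ on $H$ so that $(Q(0)\eta+Q'(0)\one)_v=-1$ there. Let $U$ be the function of Lemma \ref{l3}(b).

Take a small $\epsilon>0$, less than the $\delta$ in the formula for $LU$. For a trap $\cC\subset W$ we have $\Delta(\cC)\le0$, so $\chi_\cC(-\epsilon)>0$ by strict convexity. Let $c$ be the sum of the Perron vectors of these traps at $-\epsilon$, and put $\tilde U=U-V_{-\epsilon,c}$. On such a trap, for large $r$,
\[
L\tilde U=\tfrac12\phi_v\Big(\Delta(\cC)+O(R^{-\delta})-R^{-\epsilon}\big(\chi_\cC(-\epsilon)c_v+o(1)\big)\Big)\le0 .
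\]
At the other labels of $W$ the nonnegative function $V_{-\epsilon,c}$ vanishes, so $L\tilde U\le LU\le0$ for large $r$.

Thus $\tilde U(\xi_n)$, stopped on leaving $\{v\in W,\ r>K\}$, is a supermartingale bounded below. It converges, so $\sup_nr_n<\infty$ on the event of never leaving. But $r_n\ge T_n-T_{n-1}$, so $\sup_nr_n=\infty$ almost surely by (F1). The claim follows.

If there is no escaping trap, apply the claim to the set of all labels. By (F3) and (F4), $\tau_K<\infty$ almost surely for every $K>0$.

\medskip
\noindent{\bf 2.} Let $\cC$ be an escaping trap. From $(v,w,r)$ with $v\in\cC$, the older label can leave $\cC$ only by a switch with $w\notin\cC$. In that case $\omega_{vw}=0$, so this has probability $O(\phi_vR^{-\delta})$ by Lemma \ref{l1}. Take $\epsilon<\delta$ so small that $\chi_\cC(-\epsilon)<0$. Let $c$ be the Perron vector at $-\epsilon$, and put
\[
V=V_{-\epsilon,c}+1(v\notin\cC).
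\]
For every large $K$ we have $LV\le0$ on $G=\{v\in\cC,\ r>K\}$. Outside $G$ the function $V$ is bounded away from zero, while $V\to0$ as $r\to\infty$ with $v\in\cC$. By the supermartingale inequality there is $r_0$ such that
\begin{equation}\label{esc}
\PP_{(v,w,r)}(\xi_n\in G\mbox{ for all }n)\ge\tfrac12,\qquad v\in\cC,\ r\ge r_0 .
\end{equation}
Let $\cA$ be the event that eventually $r_n>K$ and $v_n$ stays in one escaping trap. By step 1, applied to the labels outside the escaping traps, the chain reaches an escaping trap or a fixed bounded set. By (\ref{esc}) and (F2), $\inf_Z\PP_Z(\cA)>0$, and (F4) gives $\PP_Z(\cA)=1$. Since $K$ is arbitrarily large and $|Z_t|\ge r_n$ on $[T_n,T_{n+1})$, part 1 is proved.

\medskip
\noindent{\bf 3.} Let $0<p<p_*$. The vector $c=-Q(p)^{-1}\one=\int_0^\infty e^{tQ(p)}\one\,dt$ is positive. If $K$ is large, $V=V_{p,c}$ satisfies $LV\le-\frac14\phi_vR^p$ for $r>K$. Moreover,
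\[
\EE_\xi\big(V(\xi_1)+(R+T)^p;\ \mbox{switch}\big)\le CI(p)\le C\phi_vR^p .
\]
Let $k_n$ be the number of switches in the first $n$ steps. Let $\ell_k$ be one plus the older age just before the $k$-th switch. By the last two inequalities, for small $\epsilon>0$ the sequence
\[
(1+\epsilon)^{k_n}V(\xi_n)+\epsilon\sum_{k\le k_n}(1+\epsilon)^{k-1}\ell_k^p
\]
is a supermartingale up to $\nu=\inf(n:r_n\le K)$. Hence
\[
\EE_\xi\sum_{k\le k_\nu}(1+\epsilon)^k\ell_k^p\le CR^p,
\]
and in particular $\nu<\infty$. The sequence $r_n$ can decrease only at a switch, and the time from the previous switch (or from the start) to the $k$-th switch is at most $\ell_k$. Therefore, for $r>K$,
\[
\tau_K\le\sum_{k\le k_\nu}\ell_k\le C\max_{k\le k_\nu}(1+\epsilon)^{k/p}\ell_k ,
\]
and so $\EE_\xi\tau_K^p\le CR^p$. For a general initial state, $r_1\le|Z|+T_1$ and $\EE_ZT_1^p\le C(1+|Z|)^p$ by (F1). This proves (\ref{up}) for large $K$.

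Now let $0<K'<K$. Split the path into trials, each consisting of a wait for $\KK(K)$ and one more unit of time. Every trial ends in $\KK(K+2)$. By (F3), it ends in $\KK(K')$ with conditional probability at least some $q_0>0$. Let $X_n$ be the duration of the $n$-th trial if no earlier one ended in $\KK(K')$, and zero otherwise. Then $\tau_{K'}\le\sum_nX_n$. We have $\EE_ZX_1^p\le C(1+|Z|)^p$, and $\EE_ZX_n^p\le C(1-q_0)^{n-1}$ for $n\ge2$ by the strong Markov property. Minkowski's inequality, or subadditivity if $p<1$, gives (\ref{up}) for $K'$.

\medskip
\noindent{\bf 4.} Fix $K>0$ and put $M=\sup_{t<\tau_K}\max(x_t,y_t)$. Let $\Phi(R)=R^p$ with $0<p<\sigma$; if $\sigma>1$, we also allow $\Phi(R)=R\log(1+R)$. Suppose that for a nonempty set $\cC$ of labels there is a function $V$ such that
\begin{equation}\label{sub}
\begin{array}{c}
|V|\le C\Phi(R),\qquad V=0\ \mbox{ for }v\notin\cC,\\[2pt]
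\mbox{and for }v\in\cC:\quad V\to\infty\ \mbox{ as }r\to\infty,\quad LV\ge0\ \mbox{ for large }r.
\end{array}
\end{equation}
We claim that, uniformly in $Z$ from bounded subsets of ${\cal S}\setminus\KK(K)$,
\begin{equation}\label{M}
\PP_Z(M>m)\ge\frac1{C\Phi(m)},\qquad m\ge1 .
\end{equation}

Choose $K_0\ge K$ so that $LV\ge0$ on $G=\{v\in\cC,\ r>K_0\}$, and let $V_0$ be the supremum of $|V|$ outside $G$. By (F2), it suffices to start from $\xi\in G$ with $V(\xi)\ge V_0+1$. We may assume $r\le m$. Stop the chain at the first step $\nu$ which ends outside $G$, or during which the older age exceeds $m$. Let $\cA$ be the event that the latter happens at step $\nu$. Then $\cA\subset\{M>m\}$, $\nu<\infty$ by (F1), and $r_n\le m$ for $n<\nu$.

Applying (F1) at the moment when the older age reaches $m$, we get $\EE_\xi(|V(\xi_\nu)|;\cA)\le C\Phi(m)\PP_\xi(\cA)$. Optional stopping now yields
\[
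V_0+1\le\EE_\xi V(\xi_\nu)\le V_0+C\Phi(m)\PP_\xi(\cA),
\]
which proves (\ref{M}).

The bound (\ref{M}) with $\Phi(m)=m^p$ holds in each of the following cases.

(i) $0<p<\sigma$ and $\chi_\cC(p)>0$ for some class. Take $V=V_{p,c}$ with $c$ the Perron vector.

(ii) $0<p<\sigma$ and $\chi_\cC(p)=0$ for a class having no label with $\beta_v=1$. With the Perron vector $c$ we have $LV_{p,c}=O(\phi_vR^{p-\delta})$ on $\cC$. Take $0<\epsilon<\min(\delta,p)$, and let $c'$ be the Perron vector at $p-\epsilon$. Since $\chi_\cC(p-\epsilon)<0$, the function $V=V_{p,c}-V_{p-\epsilon,c'}$ satisfies (\ref{sub}).

(iii) $p\ge\sigma$. Here no function is needed. Use (F2) to reach a state with $s_{vw}=\sigma$, where $S(m)\ge C^{-1}m^{-\sigma}$ by (\ref{F}).

By Lemma \ref{l4}, cases (i) and (iii) cover all $p>p_*$. Cases (ii) and (iii) cover $p=p_*>0$ when no $\beta_v$ equals $1$. Since $\tau_K\ge M-|Z|$, part 2 is proved.

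\medskip
\noindent{\bf 5.} By (F3), the chain $(Z_n)$ observed at integer times is irreducible and aperiodic, and every $\KK(K)$ is a small set. In particular, there is at most one stationary distribution. We use the following result of Tuominen and Tweedie \cite{TT}, see also \cite[Theorem 1.1]{DFMS}.

\emph{Let $p\ge1$, and let $\hat\tau$ be the return time of an irreducible aperiodic chain to a small set. Suppose $\EE_z\hat\tau^p$ is finite for all $z$ and bounded on that set. Then there is an invariant probability $\Pi$, and $n^{p-1}\|P^n(z,\cdot)-\Pi\|_{TV}\to0$ for all $z$.}

The return time of $(Z_n)$ to $\KK(K+2)$ is at most $\tau_K+1$. So $\Pi$ exists whenever $\EE_Z\tau_K$ is bounded on bounded sets for some $K$, and in particular if $p_*>1$. Its image under the transition kernel at any time $t$ is again invariant for $(Z_n)$. By uniqueness, $\Pi$ is stationary in continuous time.

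Conversely, let $\Pi$ be stationary. Then $\Pi(\KK(1))>0$ by (F3). Let $\hat\tau$ be the return time of $(Z_n)$ to $\KK(1)$. Decomposition according to the last visit to $\KK(1)$ gives, for any Borel set $B$,
\begin{equation}\label{kac}
\Pi(B)\ge\int_{\KK(1)}\Pi(dZ)\,\EE_Z\sum_{n=1}^{\hat\tau}1(Z_n\in B).
\end{equation}
With probability at least $e^{-\Lambda}$ there is no jump on $[0,1]$, and then $2\le|Z_1|\le3$. Taking $B={\cal S}$, we get $\inf_{2\le|Z|\le3}\EE_Z\tau_1<\infty$. Hence \emph{there is no stationary distribution if (\ref{M}) holds with $\int^\infty dm/\Phi(m)=\infty$}. This covers the cases $p_*<1$ and $\sigma\le1$.

\medskip
\noindent{\bf 6.} Let $\sigma>1$. If $\hat Q_1$ is stable, take $c=-\hat Q_1^{-1}\one>0$. For large $r$,
\[
L\hat V_{1,c}\le-\tfrac14\hat\phi_v\log R\le-C^{-1}I(1)=-C^{-1}\EE_\xi T .
\]
The function $\hat V_{1,c}$ is bounded below, so $\EE_\xi\tau_K\le CR\log(1+R)$ for large $K$. By (F1), $\EE_Z\tau_K$ is bounded on bounded sets, and step 5 gives a stationary distribution.

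If $\hat Q_1$ is not stable, its graph has a strongly connected component $\cC$ whose block has Perron root $\hat\chi\ge0$. Let $c$ be the Perron vector. There are three possibilities.

If $\hat\chi>0$, then $\hat V_{1,c}$ satisfies (\ref{sub}) with $\Phi(R)=R\log(1+R)$.

If $\hat\chi=0$ and $\cC$ contains a borderline label, then $L\hat V_{1,c}=O(\hat\phi_v)$ on $\cC$. Passing from $\hat Q_1$ to $\hat Q_0$ strictly decreases at least one diagonal entry of the block and increases none of its entries. So the block of $\hat Q_0$ has a negative Perron root. With its Perron vector $c'$ and a large constant $A$, the function $\hat V_{1,c}-A\hat V_{0,c'}$ satisfies (\ref{sub}) with the same $\Phi$.

If $\hat\chi=0$ and $\cC$ contains no borderline label, then $\cC$ is a class with $\chi_\cC(1)=0$. It has no label with $\beta_v=1$, since such a label would form the whole class and would be borderline. So case (ii) of step 4 applies with $p=1$.

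In all three cases, step 5 excludes a stationary distribution. Finally, if no $\beta_v$ equals $1$, then $\hat Q_1=Q(1)$, which is stable exactly when $p_*>1$, by Lemma \ref{l4}. This completes part 3. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{c1}.} The traps are now the cycles, and the other classes are single labels. The stationary flow $\rho_vN_{vw}(0)$ is the same on all arrows of a cycle, which gives the transience criterion. For $0<p<\sigma$, the sum $\sum_wD_{vw}(p)$ has the sign of $\theta_v-p$; for heavy $v$ this uses $\theta_v-p>-\beta_v>-1$. The block of a cycle is stable exactly when these sums are positive and the product of $N_{vw}(p)/D_{vw}(p)$ over its arrows is less than $1$. This product is the left side of (\ref{cyc}). It is strictly log-convex, equals $1$ at $p=0$, and tends to infinity as $p\uparrow\min_\cC\theta_v$. So it is less than $1$ exactly on $(0,p_\cC)$. \hfill$\square$

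\medskip
\noindent{\bf Proof of Corollary \ref{c2}.} Let $W=\{(1,0),(2,0)\}$. This set is a trap exactly when $a_{00}<\min(1,a_{10})$ and $b_{00}<\min(1,b_{01})$. In that case $\Delta(W)$ has the sign of
\[
\psi(1-b_{00})-\psi(a_{00})+\psi(1-a_{00})-\psi(b_{00}),
\]
which is the sign of $1-a_{00}-b_{00}$ because $\psi$ increases. So the three inequalities say precisely that $W$ is an escaping trap.

Suppose they hold. Choose a working element, and let the first jump be made by its partner after time $r_0$. By (\ref{esc}), with probability at least $1/2$ the older element is working at all later times.

Suppose they do not hold. Then $W$ contains no escaping trap, and by step 1 the chain reaches a fixed bounded set or a label $v\notin W$. In the first case a failure follows with probability bounded below, by (F2). In the second case one element has jumped while the other is under repair, so the regime is $(1,1)$ just before or just after that jump. By (F4), failure is certain. \hfill$\square$

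\begin{remark}\rm
Each factor in (\ref{cyc}) is the $p$-th moment of a ratio of independent Gamma variables with shapes $1-\beta_v$ and $\theta_v$. Informally, this ratio multiplies the age from one switch to the next. The older element waits a Pareto time of index $\theta_v$, and the age of its partner at the end of the wait follows the Dynkin--Lamperti law \cite[XIV.3]{F}. This picture is not used in the proof.
\end{remark}

\subsection*{Note on convergence rate}
The same estimates determine the exponent of convergence. Let ${\cal P}_t^Z$ be the law of $Z_t$ given $Z_0=Z$.

\begin{theorem}
Assume (\ref{A}) and $p_*>1$. Then for every initial state $Z$,
\[
\|{\cal P}_t^Z-\Pi\|_{TV}=t^{1-p_*+o(1)},\qquad t\to\infty .
\]
If no $\beta_v$ equals $1$, then also $\liminf_{t\to\infty}t^{p_*-1}\|{\cal P}_t^Z-\Pi\|_{TV}>0$.
\end{theorem}

\noindent{\bf Proof.} For $1<p<p_*$, the bound (\ref{up}) and the theorem quoted in step 5 show that the distance is $o(t^{1-p})$ at integer times. It does not increase with $t$, so this holds at all times.

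For the lower bound, let $p>p_*$, or let $p=p_*$ if no $\beta_v$ equals $1$. By step 4, (\ref{M}) holds with $K=1$ and $\Phi(m)=m^p$. Put $B_m=\{\max(x,y)>m\}$ for $m\ge3$. A path with $2\le|Z_0|\le3$ and $M>2m$ spends a time interval of length $m$ in $B_m$ before $\tau_1$. So (\ref{kac}) gives $\Pi(B_m)\ge C^{-1}m^{1-p}$. On the other hand, ${\cal P}_t^Z(B_m)=0$ for $m=t+|Z|$. \hfill$\square$

\medskip
We have not determined the factors hidden in $t^{o(1)}$, nor the rate of convergence in the borderline cases where $p_*=1$ and a stationary distribution exists.

\begin{thebibliography}{99}
\bibitem{AB} K.S. Alexander, Q. Berger, Local asymptotics for the first intersection of two independent renewals, \emph{Electron. J. Probab.} 21 (2016); arXiv:1603.05531.
\bibitem{DFMS} R. Douc, G. Fort, E. Moulines, P. Soulier, Practical drift conditions for subgeometric rates of convergence, \emph{Ann. Appl. Probab.} 14 (2004), 1353--1377.
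\bibitem{FMM} G. Fayolle, V.A. Malyshev, M.V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}, Cambridge University Press, 1995.
\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.
\bibitem{GH} P.W. Glynn, P.J. Haas, On transience and recurrence in irreducible finite-state stochastic systems, \emph{ACM Trans. Model. Comput. Simul.} 25 (2015).
\bibitem{K} J.F.C. Kingman, A convexity property of positive matrices, \emph{Quart. J. Math.} 12 (1961), 283--284.
\bibitem{MPW} M.V. Menshikov, D. Petritis, A.R. Wade, Heavy-tailed random walks on complexes of half-lines, \emph{J. Theoret. Probab.} 31 (2018); arXiv:1610.00881.
\bibitem{TT} P. Tuominen, R.L. Tweedie, Subgeometric rates of convergence of $f$-ergodic Markov chains, \emph{Adv. Appl. Probab.} 26 (1994), 775--798.
\bibitem{V} A.Yu. Veretennikov, On polynomial recurrence for reliability system with a warm reserve, \emph{Markov Process. Related Fields} 25 (2019), 745--761; arXiv:1907.11982.
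\bibitem{Z1} G. Zverkina, On exponential convergence rate of distribution for some non-regenerative reliability system, arXiv:1808.09912.
\bibitem{Z2} G. Zverkina, On some quasi-regenerative reliability system, arXiv:2301.05184.
\end{thebibliography}

\end{document}
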